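# HOW MANY COUNTS ARE NEEDED TO DETECT A LINE AMONG SCATTERED POINTS?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose $n$ points, lying in an unknown strip of length $h$ and width $\delta$, are added to a Poisson process of intensity $\ell$ on the unit square. Hall, Tajvidi and Malin detect such lines by counting points in many teststrips. We ask how few counts any method can use, if counts are exact, may be taken over arbitrary sets, and may be chosen adaptively. Put $\mu=\ell h\delta$ and
$$Q_*=\min\Big\{\frac{\ell^2h^2}{n^4},\ \frac{\ell}{n}+\frac{\ell\mu}{n^2}\Big\}.$$
We prove that, for each fixed $\epsilon>0$, a constant multiple of $\min(Q_*,\ell^{1-\epsilon})$ counts is necessary. Conversely, $O(Q_*\log^3\ell)$ counts suffice if $n^2$ lies between a large multiple of $(n+\mu)\log\ell$ and $\ell h^2$. In that range, when the first term in $Q_*$ is the smaller and is at most $\ell^{1-\epsilon}$, a coarse-to-fine teststrip method is optimal to within a constant factor. The first two results extend to every dimension. The lower bound rests on a convolution inequality which, for any adaptive sequence of counts, bounds the effect of $n$ independent added points in terms of the effect of one.

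**KEYWORDS.** Adaptive query, Hough transform, linear sketch, lower bound, Poisson process, scan statistic, teststrip.

**SHORT TITLE.** Counts needed to detect lines.

## 1. INTRODUCTION

A disturbance that moves along a fault at nearly constant speed leaves a nearly straight trace in a plot of earthquake position against time. Hall, Tajvidi and Malin (2006), hereafter HTM, search for these traces by comparing the number of points in a thin strip with the numbers in its two flanks. Up to logarithmic factors, their theory places the limit of detectability where the number of added points equals the square root of the expected background count in the strip. Little can be gained in that direction.

The cost of the search is another matter. HTM use 72000 teststrips to examine 5102 events. They regard heavy computation as unavoidable, and give it as one reason for replacing a three-dimensional problem by two planar ones. In this paper we determine how far the number of counts can be reduced.

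There are two natural economies. One may count all the points at low resolution, or locate a fraction of them at high resolution. We show that, under mild conditions, no method improves on the better of these by more than a logarithmic factor. This remains true if strips are replaced by arbitrary sets, if points receive integer weights as large as $\ell$, and if each count is selected after seeing its predecessors.

The difficulty is that all the counts are exact and refer to the same realisation. Repeated bisection locates an individual point to great accuracy, and two points from the line reveal where to look for the others. Thus the answers are not approximately normal, and a procedure can use the added points in combination. Theorem 3.2 controls all such combinations. It holds for added points drawn independently from any density, and so is not specific to lines.

Multiscale methods for detecting lines and filaments from complete data were developed by Arias-Castro, Donoho and Huo (2005, 2006). Horev et al. (2015) study the detection of straight edges in Gaussian noise when only some pixels may be inspected; a count, by contrast, can pool the whole image. Arias-Castro (2012) gives lower bounds for adaptive linear measurements, each carrying fresh noise. Access to point sets through range queries is treated by Czumaj and Sohler (2001).

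The closest lower-bound techniques concern linear sketches. Gribelyuk et al. (2025) transfer Gaussian bounds to integer sketches that are fixed in advance, for discrete Gaussian noise of large variance. Rashtchian et al. (2021), building on Bar-Yossef et al. (2004) and Braverman et al. (2016), allow adaptive sketches of planted graphs. They divide the data among as many parties as there are planted edges, and lose that number as a factor. We borrow the idea of dividing the data, but our reduction needs only two parts. Different inequalities for powers of nonnegative kernels have been applied to adaptive parity queries by Sağlam (2018).

Our upper bounds adapt established ideas. Subsampling appears in the probabilistic Hough transform of Kiryati, Eldar and Bruckstein (1991). For coarse-to-fine search, see Li, Lavin and Le Master (1986) and Blanchard and Geman (2005). The comparison with two flanks is HTM's.

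## 2. METHODOLOGY

*2.1. Model and counting procedures.* Fix $d\ge2$, and put $\mathcal D=[0,1]^d$ and $L=\log\ell$. Throughout, $0<\delta\le h\le1/20$. A *tube* is a right circular cylinder of length $h$ and diameter $\delta$, centred in $[\frac14,\frac34]^d$. When $d=2$ it is a rectangle. Put $\mu=\ell h\delta^{d-1}$.

Under $H_0$ the data form a Poisson process $\mathcal P$ on $\mathcal D$ with intensity $\ell f$. Under $H_1$, $n$ points in an unknown tube are added, independently of $\mathcal P$.

A *count* is a sum $N(\varphi)=\sum_x\varphi(x)$ over the data, where $\varphi:\mathcal D\to\mathbb Z$ is Borel and $|\varphi|\le\ell$. When $\varphi$ is the indicator of $\mathcal A$ we write $N(\mathcal A)$. A *procedure* takes counts in sequence and then accepts or rejects $H_0$. Each choice may depend on earlier answers, on independent randomisation, and on $\ell,h,\delta,n$. The list of answers is the *record*. Calculations made from the record are free, so our results concern access to the data rather than running time.

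Define
$$Q_1=\Big(\frac{\ell h}{n^2}\Big)^{d/(d-1)},\qquad Q_2=\frac{\ell(n+\mu)}{n^2},\qquad Q_*=\min(Q_1,Q_2).\tag{2.1}$$

We describe three procedures. Each involves a large constant $B$, and statistics
$$S=N(\mathcal A)-\tfrac12\{N(\mathcal A+\tau)+N(\mathcal A-\tau)\},\tag{2.2}$$
in which the flanks $\mathcal A\pm\tau$ are disjoint from the strip $\mathcal A$.

*2.2. Binning.* Let $w$ be the least integer power of 2 with $\ell hw^{d-1}\ge n^2/(BL)$. Call the dyadic cubes of side $w$ *pixels*.

Given a tube, let $z_1,z_2$ be the centres of the pixels containing the ends of its axis. Its strip $\mathcal A$ is the union of the pixels with centres within $2d^{1/2}w$ of the segment $[z_1,z_2]$. Take $\tau$ of length $6dw$, along the coordinate axis most nearly perpendicular to that segment.

Count the points in every pixel, and flag each strip for which $S>n/8$. Reject $H_0$ if anything is flagged.

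*2.3. Sampling.* Define pixels and strips as above, but with $w$ the least integer power of 2 satisfying $\ell hw^{d-1}\ge n+\mu$. Call the dyadic cubes with volume in $(2^{-d}/\ell,1/\ell]$ *cells*. Retain cells independently with probability
$$p=\min\{1,\ L^2(n+\mu)/n^2\}.$$

Count the points in each retained cell. If pixels are smaller than cells, repeatedly subdivide the occupied cubes and count their parts, until pixel size is reached. Compute (2.2) from the points in retained cells, and flag each strip for which $S>pn/8$.

In addition, count all the points in each dyadic cube $I$ that contains a retained cell, and flag $I$ if $N(I)>L\ell|I|$, where $|I|$ denotes volume. This step catches added points that are too tightly clumped to be sampled reliably. Reject $H_0$ if anything is flagged.

*2.4. Coarse-to-fine teststrips.* Let $d=2$. Put $w_j=2^{-j}n^2/(\ell h)$ for $j_0\le j\le j_1$, where $j_0\ge3$ is a constant and $j_1=\lfloor\log_2(BL)\rfloor$.

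At level $j$, use the orientations in $[0,\pi)$ that are multiples of $w_j/h$. For each, consider the $3h\times3w_j$ rectangles with corners on the correspondingly rotated grid $h\mathbb Z\times w_j\mathbb Z$. Assign to every tube one such rectangle that contains it and has orientation within $w_j/h$ of its own, modulo $\pi$. Let $\mathbb S_j$ be the set of assigned rectangles. Take $\tau$ transverse, of length $4w_j$. A member of $\mathbb S_{j+1}$ is a *child* of a member of $\mathbb S_j$ if some tube is assigned to both.

A rectangle *passes* if $S>n/2$. Examine all of $\mathbb S_{j_0}$, and thereafter only the children of examined rectangles that pass. Reject $H_0$ if an examined rectangle at level $j_1$ passes, or if the search would exceed a prescribed budget of counts.

## 3. THEORETICAL PROPERTIES

Our main result is a lower bound, valid even when the background is known and homogeneous.

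**Theorem 3.1.** *Let $f\equiv1$ and fix $\epsilon\in(0,1)$. Under $H_1$, let the centre and direction of the tube be independent and uniform, and let the $n$ points be independent and uniform within the tube. There are constants $C,\ell_0$, depending only on $d$ and $\epsilon$, such that for $\ell\ge\ell_0$ every procedure using at most $Q\le\ell^{1-\epsilon}$ counts satisfies*
$$P_{H_1}(\text{reject})-P_{H_0}(\text{reject})\le Cn\Big[\Big(\frac{Q^{1-1/d}}{\ell h}\Big)^{1/2}+\min\Big\{\frac Q\ell,\Big(\frac Q{\ell\mu}\Big)^{1/2}\Big\}\Big].\tag{3.1}$$
*Consequently, a procedure whose power exceeds its level by $\alpha>0$ needs a budget of at least $c\min(Q_*,\ell^{1-\epsilon})$ counts, where $c=c(d,\epsilon,\alpha)>0$.*

The proof shows that (3.1) persists if the candidate tube is disclosed after the counts have been taken. The obstacle is therefore not multiple testing. The main step is the following reduction.

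**Theorem 3.2.** *Let $f\equiv1$, and write $\mathcal P$ as the sum of two independent Poisson processes of intensity $\ell/2$. Apply a nonrandomised procedure, with any finite budget, to $\mathcal P$. Let $\frac12\ell g$ be the density of the conditional mean measure of the first half, given the second half and the record. Let $\sigma$ be any absolutely continuous probability measure on $\mathcal D$. Then adding $n$ independent points with law $\sigma$ changes the law of the record, in total variation, by at most*
$$n\,E_{H_0}\Big|\int(g-1)\,d\sigma\Big|.\tag{3.2}$$

For counts fixed in advance, a bound of this kind follows by adding points one at a time, since convolution contracts total variation. That argument is unavailable for adaptive counts, because the points already added influence which sets are examined. Nevertheless, (3.2) involves only a first-order quantity calculated under $H_0$.

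For the converse results, assume that $f$ and its second derivatives are bounded in absolute value by a known constant $F$, that $f$ is otherwise unknown, and that
$$B(n+\mu)L\le n^2\le\ell h^d,\tag{3.3}$$
$$\text{either } f \text{ is constant, or } \ell h^{d+4}\le1.\tag{3.4}$$
Up to logarithmic factors, the first inequality in (3.3) is HTM's condition (4.3). The second excludes clusters large enough to stand out in a cube of side $h$, whatever their shape. When $d=2$, (3.4) follows for large $\ell$ from HTM's assumption that $h=O(\ell^{-1/6-\epsilon})$.

**Theorem 3.3.** *Assume (3.3) and (3.4), with $B=B(d,F)$ sufficiently large. For a suitable constant $C$, give binning a budget of $CL^2Q_1$ counts and sampling a budget of $CL^3Q_2$ counts. For either procedure the following hold with probability tending to 1 as $\ell\to\infty$, uniformly in the tube and the positions of the added points. The budget is not exceeded. Under $H_0$ nothing is flagged. Under $H_1$ some set is flagged, and every flagged set contains an added point.*

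**Theorem 3.4.** *Let $d=2$, assume the conditions of Theorem 3.3, and fix $\alpha\in(0,1)$. There are constants $j_0$ and $C$, depending only on $\alpha$ and $F$, such that for large $\ell$ the coarse-to-fine procedure with a budget of $CQ_1$ counts has both error probabilities at most $\alpha$, whatever the tube and the positions of the added points.*

Thus, under (3.3) and (3.4), and when $Q_*\le\ell^{1-\epsilon}$, the minimax number of counts lies between constant multiples of $Q_*$ and $Q_*L^3$. If also $d=2$ and $Q_1\le Q_2$, its exact order is $\ell^2h^2/n^4$, and teststrips attain it. We have not determined the logarithmic factor in the other cases.

For illustration take $d=2$, $h=\ell^{-1/5}$, $\delta=\ell^{-7/10}$ and $n\sim\ell^\nu$. A full scan at resolution $\delta$ uses of order $\ell^{7/5}$ teststrips. The optimal number of counts has three regimes.

| Range of $\nu$ | Order of $Q_*$ | Attained by |
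|---|---|---|
| $1/20<\nu\le1/10$ | $\ell^{11/10-2\nu}$ | sampling, up to a factor $L^3$ |
| $1/10\le\nu\le1/5$ | $\ell^{1-\nu}$ | sampling, up to a factor $L^3$ |
| $1/5\le\nu<3/10$ | $\ell^{8/5-4\nu}$ | teststrips, up to a constant |

Finally, for the same $\ell,h,\delta,n$ with $n^2\le\ell h^3$, both $Q_1$ and $Q_2$ are smaller in three dimensions than in two. In particular, the exponent in $Q_1$ falls from 2 to $3/2$. Whatever extra arithmetic a third dimension requires, it does not require more counts, apart possibly from logarithmic factors.

## 4. TECHNICAL ARGUMENTS

We prove Theorem 3.2 first. Positive constants $C,c$ may change from line to line.

### 4.1. Proof of Theorem 3.2

**Lemma 4.1.** *Let $a,\kappa$ be probability mass functions on a countable abelian group. For every element $y$ and every $n\ge1$,*
$$(a*\kappa^{*n}*a)(y)\ge(a*a)(y)-n\,(|\kappa*a-a|*a)(y).\tag{4.1}$$

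*Proof.* Put
$$\pi(u)=a(u)a(y-u),\qquad W(u,v)=a(y-u)\kappa(u-v)a(v).$$
Row $u$ of $W$ sums to $\rho(u)=a(y-u)(\kappa*a)(u)$, and column $v$ sums to $\rho(y-v)$. Let
$$\Delta=\sum_u|\rho(u)-\pi(u)|=(|\kappa*a-a|*a)(y).$$

Scale down each row whose sum exceeds $\pi(u)$, until its sum equals $\pi(u)$. The total mass becomes $\sum\pi-\sum(\pi-\rho)_+$. Then treat the columns in the same way. Since $\pi(v)=\pi(y-v)$, this removes at most $\sum(\rho-\pi)_+$. We obtain $W'\le W$, with both marginals at most $\pi$ and total mass at least $\sum\pi-\Delta$.

On the support of $\pi$ define $J(u,v)=W'(u,v)/\pi(u)$. Then $J\mathbf1\le\mathbf1$ and $\pi J\le\pi$, so for every $i\ge0$,
$$\pi J^i\mathbf1-\pi J^{i+1}\mathbf1=\pi J^i(\mathbf1-J\mathbf1)\le\pi(\mathbf1-J\mathbf1)\le\Delta.$$
Hence $\pi J^n\mathbf1\ge(a*a)(y)-n\Delta$.

On the other hand, $J(u,v)\le\kappa(u-v)a(v)/a(u)$. The ratios telescope along paths, giving
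$$\pi J^n\mathbf1\le\sum_{u,v}a(y-u)\kappa^{*n}(u-v)a(v)=(a*\kappa^{*n}*a)(y).\qquad\square$$

We may suppose that the procedure takes exactly $Q$ counts and is defined for every sequence of answers. Denote its record by $Y$. For $y\in\mathbb Z^Q$ let $\phi_y=(\varphi_1,\ldots,\varphi_Q)$, where $\varphi_i$ is the function selected after answers $y_1,\ldots,y_{i-1}$. By induction on $i$, for any configuration $N$,
$$Y=y\quad\text{if and only if}\quad N(\phi_y)=y.\tag{4.2}$$

Let $N',N''$ be the two halves of $\mathcal P$. Let $a_y$ be the mass function of $N'(\phi_y)$, and $\kappa_y$ the image of $\sigma$ under $\phi_y$. By (4.2), the probability of record $y$ is $(a_y*a_y)(y)$ without the added points, and $(a_y*\kappa_y^{*n}*a_y)(y)$ with them. Summing the positive parts of the differences and using (4.1), we bound the total variation distance by
$$n\sum_{y,u}a_y(y-u)\,|(\kappa_y*a_y)(u)-a_y(u)|.\tag{4.3}$$

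Given $Y=y$ and $N''$, the law of $N'$ is its original law conditioned on $N'(\phi_y)=u$, where $u=y-N''(\phi_y)$. Mecke's formula (Last and Penrose, 2017, Theorem 4.1) gives, for bounded $\psi$,
$$E\big[N'(\psi)\,1\{N'(\phi_y)=u\}\big]=\tfrac12\ell\int\psi(x)\,a_y\{u-\phi_y(x)\}\,dx.$$
Therefore $g(x)=a_y\{u-\phi_y(x)\}/a_y(u)$, and $\int g\,d\sigma=(\kappa_y*a_y)(u)/a_y(u)$.

The same formula, with absolute continuity of $\sigma$, shows that $(\kappa_y*a_y)(u)=0$ whenever $a_y(u)=0$. Since the pair $(y,u)$ has probability $a_y(u)a_y(y-u)$ under $H_0$, (4.3) equals (3.2). $\square$

### 4.2. Proof of Theorem 3.1

By conditioning on the randomisation we may assume that the procedure is nonrandomised. We may also assume $Q\ge1$. All expectations involving the data are taken under $H_0$, and constants depend only on $d,\epsilon$. Regard $\mathcal D$ as a torus, with Fourier coefficients indexed by $k\in\mathbb Z^d$.

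Let $(N_t)_{0\le t\le\ell}$ have independent increments, with $N_t$ Poisson of intensity $t$ and $N_\ell=N$ the data. Put $\mathcal F_t=\sigma(Y,N-N_t)$. As in section 4.1, the conditional mean measure of $N_t$ given $\mathcal F_t$ has a bounded density, $tg_t$ say. Put $G_t=g_t-1$ and $G=G_{\ell/2}$. Thus $G$ is the integrand in (3.2).

Define $\xi(x)=(1+x)\log(1+x)-x$. We have $\xi(x)\ge x^2/2$ on $[-1,0]$, and $\xi(x)\ge\frac12x\log(1+x)$ on $[0,\infty)$. Hence, for $M\ge e$,
$$x^2\le\frac{2M}{\log M}\,\xi(x)\quad(-1\le x\le M),\qquad x\le\frac{2}{\log M}\,\xi(x)\quad(x>M).\tag{4.4}$$

*Step 1: Entropy.* With $t_j=2^{-j}\ell$, we claim that
$$\sum_{j\ge1}t_j\,E\int\xi(G_{t_j})\le CQL.\tag{4.5}$$
Each answer is an integer with mean absolute value at most $\ell^2$, and so has entropy at most $CL$. Therefore $\eta(t)$, the conditional entropy of $Y$ given $N-N_t$, lies in $[0,CQL]$.

Write $N'=N_t$ and $N''=N_{2t}-N_t$. Then $\eta(2t)-\eta(t)$ is the mutual information of $Y$ and $N''$ given $N-N_{2t}$. By independence, it equals the expected Kullback–Leibler divergence of the law of $N''$ given $\mathcal F_{2t}$ from its unconditional law.

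By symmetry of $N'$ and $N''$, this conditional law has mean density $tg_{2t}$. The variational inequality for divergence shows that, for every bounded $\psi$, the divergence is at least
$$t\int g_{2t}\psi-\log Ee^{N''(\psi)}=t\int(g_{2t}\psi-e^\psi+1).$$
Taking truncations of $\log g_{2t}$ for $\psi$, and using monotone convergence, we obtain $\eta(2t)-\eta(t)\ge tE\int\xi(G_{2t})$. The sum telescopes, proving (4.5).

*Step 2: Monotonicity.* For bounded $\psi$ put $D_\psi(t)=tE|\int G_t\psi|^2$. We claim that
$$D_\psi(2t)\le D_\psi(t)\le\|\psi\|_2^2.\tag{4.6}$$
The first inequality is an adaptive analogue of Stam's (1959) inequality for Fisher information.

It suffices to treat real $\psi$. Put $X'=N'(\psi)-t\int\psi$, and define $X''$ similarly. Since $E(X'\mid\mathcal F_t)=t\int G_t\psi$ and $\operatorname{var}X'=t\|\psi\|_2^2$, the second inequality follows from Jensen's.

Let $\mathcal G$ be generated by $\mathcal F_{2t}$ and $N'(\phi_Y)$. By (4.2), conditioning on $\mathcal G$ amounts to fixing $N'(\phi_y)$ and $N''(\phi_y)$ separately. Thus $N'$ and $N''$ are conditionally independent, and $E(X'\mid\mathcal G)=t\int G_t\psi$. The variable $E(X''\mid\mathcal G)$ has the same distribution, and the expected product of the two is $E(X'X'')=0$. Consequently
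$$2tD_\psi(2t)=E\{E(X'+X''\mid\mathcal F_{2t})^2\}\le E\{E(X'+X''\mid\mathcal G)^2\}=2tD_\psi(t).$$

*Step 3: Local averages.* Let $A_r$ denote averaging over a centred cube of side $r\le1$, and put $\lambda=tr^d$. We claim that, for $e\le b\le\ell$,
$$E\|A_rG_t\|_2^2\le\frac C{\log b}\Big(b+\frac L{\lambda\log b}\Big)E\int\xi(G_t)+\frac4{\lambda\ell}.\tag{4.7}$$
Put $s=b\lambda+1+L/\log b$ and $M=2s/\lambda\ge b$. Convexity gives $\int\xi(A_rG_t)\le\int\xi(G_t)$. By (4.4), the region where $A_rG_t\le M$ therefore contributes at most the first term in (4.7).

Elsewhere, $(A_rG_t)^2\le4(A_rg_t-s/\lambda)_+^2$. At each location, $\lambda A_rg_t$ is a conditional expectation of a Poisson variable $X$ with mean $\lambda$. By Jensen's inequality the remaining contribution is at most $4\lambda^{-2}E(X-s)_+^2$. Now (4.7) follows from
$$E(X-s)_+^2\le E(Xb^{X-s})=\lambda b^{1-s}e^{\lambda(b-1)}\le\lambda/\ell.$$

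*Step 4: Fourier coefficients of $G$.* Define
$$R=\ell^{\epsilon/(2d)},\qquad K_0=Q^{1/d},\qquad K_1=RK_0,\qquad\mathcal E(K)=\sum_{|k|\le K}E|\widehat G(k)|^2.$$
Using (4.5), and (4.7) with $t=\ell/2$ and $b=R$, we find that
$$E\|A_rG\|_2^2\le C\,\frac Q\ell\Big(R+\frac{r^{-d}}\ell\Big).\tag{4.8}$$
The Fourier multiplier of $A_r$ is $\prod_i\sin(\pi rk_i)/(\pi rk_i)$. It is at least $(2/\pi)^d$ when $|k|\le1/(2r)$. Hence
$$\mathcal E(K)\le C\,\frac Q\ell\Big(R+\frac{K^d}\ell\Big)\qquad(K\ge1).\tag{4.9}$$

At low frequencies we can do better. At least $cL$ indices $j\ge1$ satisfy $2^j\le\ell^{\epsilon/4}$. By (4.5), one of them has $t_jE\int\xi(G_{t_j})\le CQ$. Apply (4.7) with $t=t_j$, $b=e$ and $r=1/(2K_1)$. Since $K_1^d\le\ell^{1-\epsilon/2}$, we have $\lambda\ge2^{-d}\ell^{\epsilon/4}\ge L$ for large $\ell$. Therefore
$$t_j\sum_{|k|\le K_1}E|\widehat{G_{t_j}}(k)|^2\le CQ.$$
Applying both parts of (4.6) to each Fourier character gives
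$$\mathcal E(K)\le C\min(K^d,Q)/\ell\qquad(1\le K\le K_1).\tag{4.10}$$

*Step 5: Averaging over directions.* Let $\sigma_\theta$ be uniform on the cylinder of length $h$ and diameter $\delta$, with centre 0 and direction $\theta$. Put $\Lambda(k)=E_\theta|\widehat{\sigma_\theta}(k)|^2$. With $K=\max(|k|,1)$, we claim that
$$\Lambda(k)\le C(hK)^{-1}(1+\delta K)^{-d}.\tag{4.11}$$
This is a version of the familiar smoothing property of the X-ray transform (Natterer, 1986).

The case $k=0$ is immediate. Otherwise, recall the standard Bessel estimate: the Fourier transform of the unit ball in $\mathbb R^{d-1}$ is $O\{(1+|x|)^{-d/2}\}$. Integrating over the angle $\beta$ between $k$ and the axis, we obtain
$$\Lambda(k)\le C\int_0^{\pi/2}(1+hK\cos\beta)^{-2}(1+\delta K\sin\beta)^{-d}\sin^{d-2}\beta\,d\beta.$$
The range $\beta\ge\pi/4$ contributes at most the right side of (4.11). The range $\beta\le\pi/4$ contributes at most $C(1+hK)^{-2}(1+\delta K)^{1-d}$. This also satisfies the bound, since $\delta\le h$.

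*Step 6: Conclusion.* For a random function $Z$ independent of $\theta$, and $q=1,2$, put $[Z]_q=(E\|Z*\sigma_\theta\|_q^q)^{1/q}$. Then
$$[Z]_1\le E\|Z\|_1,\qquad[Z]_1^2\le[Z]_2^2=\sum_k\Lambda(k)E|\widehat Z(k)|^2.$$
The centre of the tube has density at most $2^d$. Applying Theorem 3.2 to each tube and averaging, we see that the left side of (3.1) is at most $2^dn[G]_1$. We bound $[G]_1$ in two ways.

Put $\Gamma=Q/(\ell hK_0)=Q^{1-1/d}/(\ell h)$. In the sums below, $K$ runs over $1,2,4,\ldots$. By (4.10) and (4.11),
$$\sum_{|k|\le K_1}\Lambda(k)E|\widehat G(k)|^2\le C\sum_K\frac{\min(K^d,Q)}{\ell hK}\le C\Gamma.\tag{4.12}$$
By (4.9) and (4.11), the remaining frequencies contribute at most
$$C\,\frac Q\ell\sum_{K>K_1}\frac{R+K^d/\ell}{hK(1+\delta K)^d}\le C\,\frac Q\ell\Big(\frac R{hK_1}+\frac1{\ell h\delta^{d-1}}\Big).$$
Therefore
$$[G]_1\le C\Gamma^{1/2}+C\{Q/(\ell\mu)\}^{1/2}.\tag{4.13}$$

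For the second bound take $r=1/K_1$, $U=G\,1\{G\le R\}$ and $V=G-U$, so that
$$G=A_rG+(U-A_rU)+(V-A_rV).$$
From (4.4), (4.5) and (4.8),
$$E\|A_rG\|_2^2+E\|U\|_2^2\le CRQ/\ell,\qquad E\|V\|_1\le CQ/\ell.$$
Using (4.12) for $|k|\le K_1$, and $\Lambda(k)\le C/(hK_1)$ otherwise, we get $[A_rG]_2^2\le C\Gamma$.

The multiplier of the identity minus $A_r$ is at most $C\min(1,r|k|)$ in modulus. Its square times $\Lambda(k)$ is thus at most $C/(hK_1)$, and so $[U-A_rU]_2^2\le C\Gamma$. Lastly, $[V-A_rV]_1\le2E\|V\|_1$. Hence
$$[G]_1\le C\Gamma^{1/2}+CQ/\ell.\tag{4.14}$$

Together, (4.13) and (4.14) prove (3.1). If its right side is at least $\alpha$, then either $Q\ge cQ_1$, or both $Q\ge c\ell/n$ and $Q\ge c\ell\mu/n^2$. This gives the last assertion. $\square$

### 4.3. Proof of Theorem 3.3

For binning, set $p=1$. In either procedure put $m=\ell hw^{d-1}$. By (3.3),
$$n+\mu\le m\le\frac{2^{d-1}n^2}{BL},\qquad\frac{pn^2}m\ge2^{1-d}\min(BL,L^2).\tag{4.15}$$
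In particular, $\max(\delta,1/\ell)\le w=o(h)$.

Each point of a tube lies in a pixel whose centre is within $d^{1/2}w+\delta/2$ of $[z_1,z_2]$, so the tube is contained in its strip. The component of $\tau$ perpendicular to that segment exceeds $4d^{1/2}w$, so the flanks are disjoint from the strip. For large $\ell$, all three sets lie in $\mathcal D$. Each has volume at most $Cm/\ell$, and there are at most $w^{-2d}\le\ell^{2d}$ strips.

*Background fluctuations.* Let $S_0$ be the contribution of $\mathcal P$ to $S$, and let $\omega$ be the weight function in (2.2). Then $S_0=\sum_I\chi_IX_I$, where $I$ runs over cells, $\chi_I$ indicates retention, and $X_I=\sum_{x\in\mathcal P\cap I}\omega(x)$.

Put $m_I=\ell\int_I|\omega|f$, so that $m_I\le F$ and $\sum m_I\le Cm$. For $|t|\le1$, the quantity $\zeta_I=\log Ee^{tX_I}=\ell\int_I(e^{t\omega}-1)f$ satisfies $|\zeta_I|\le2|t|m_I$ and $\zeta_I\le tEX_I+t^2m_I$. Hence
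$$\log Ee^{tS_0}\le p\sum_I(e^{\zeta_I}-1)\le tES_0+Cpmt^2.$$
Since $m\ge n$, we may take $t$ to be a small multiple of $\pm n/m$. This yields
$$P(|S_0-ES_0|\ge pn/16)\le2\exp(-cpn^2/m),\tag{4.16}$$
where $c$ does not depend on $B$.

If $f$ is constant then $ES_0=0$. Otherwise, Taylor's theorem, (3.3) and (3.4) give
$$|ES_0|\le Cpmw^2,\qquad nh^2\le(\ell h^{d+4})^{1/2}\le1,\tag{4.17}$$
and so $ES_0=o(pn)$ by (4.15). For large $B$, a union bound now shows that, with probability tending to 1, $|S_0|<pn/8$ for every strip.

A Poisson variable with mean $\lambda$ exceeds $z>\lambda$ with probability at most $(e\lambda/z)^z$. There are $O(\ell)$ dyadic cubes $I$ at least as large as a cell. Each holds more than $L\ell|I|$ points of $\mathcal P$ with probability at most $(eF/L)^{2^{-d}L}=o(1/\ell)$. Thus, with probability tending to 1, no set free of added points is flagged.

*Power.* On the event that $|S_0|<pn/8$ for every strip, the tube's strip is flagged whenever at least $pn/4$ added points are retained. This settles the case $p=1$.

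If $p<1$ then $pn\ge L^2$, and we use a Calderón–Zygmund stopping argument. Call a dyadic cube $I$, at least as large as a cell, *crowded* if it holds more than $L\ell|I|$ added points. The cube $\mathcal D$ is not crowded. A maximal crowded cube therefore has an uncrowded parent, and holds at most $2^dL\ell|I|$ added points.

Suppose at least $n/2$ added points lie in crowded cubes. Then these cubes cover at least $n/(2^{d+1}L)$ cells. With probability at least $1-\exp(-2^{-d-1}L)$, one of those cells is retained, and a crowded cube is flagged.

Otherwise, at least $n/2$ added points lie in cells holding at most $L$ added points each. The number of such points retained has mean at least $pn/2$ and variance at most $pnL$. By Chebyshev's inequality it is at least $pn/4$, except with probability at most $16L/(pn)\le16/L$.

*Cost.* Binning takes $w^{-d}\le(BL)^2Q_1$ counts. Sampling takes at most $CL$ counts for each retained cell and each retained point. The numbers of retained cells and retained background points have means and variances $O(p\ell)$. Also $p\ell\ge n\to\infty$, since $n^2\le\ell$. Hence, with probability tending to 1, the total is at most $CLp\ell\le CL^3Q_2$. $\square$

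### 4.4. Proof of Theorem 3.4

By (3.3), $\max(\delta,1/\ell)\le w_j\le2^{-j}h$ and $\ell hw_j=2^{-j}n^2\ge n$. Relative to an orientation within $w_j/h$ of its own, a tube has longitudinal extent at most $2h$ and transverse extent at most $2w_j$. The assignments in section 2.4 are therefore possible. Each assigned rectangle and its flanks lie within $4h$ of the centre of a tube, and hence in $\mathcal D$.

There are $O(h/w_j)$ orientations and $O\{1/(hw_j)\}$ positions for each. Thus
$$\#\mathbb S_j\le Cw_j^{-2}=C4^jQ_1.$$

A child's orientation is within $2w_j/h$ of its parent's, which leaves boundedly many choices. In each such orientation the parent fits inside a $Ch\times Cw_j$ box, which the child must meet. So each rectangle has at most $C$ children.

The proofs of (4.16) and (4.17) apply with $p=1$ and $m=2^{-j}n^2$. They show that $|ES_0|\le C8^{-j}n$ and hence, if $j_0$ is large enough, that
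$$P(|S_0|\ge n/2)\le2\exp(-c2^j)\qquad(j_0\le j\le j_1).\tag{4.18}$$
Choose $j_0$ so that, in addition, $\sum_{j\ge j_0}2\exp(-c2^j)\le\alpha$.

Under $H_1$, every rectangle assigned to the true tube has $S=S_0+n$. By (4.18), they all pass with probability at least $1-\alpha$. The procedure then rejects, whether or not its budget runs out.

Under $H_0$, the expected number of counts taken by the unrestricted search is at most
$$3\,\#\mathbb S_{j_0}+CQ_1\sum_{j\ge j_0}4^j\exp(-c2^j)\le C_1Q_1,$$
say. By Markov's inequality, a budget of $2C_1Q_1/\alpha$ is exceeded with probability at most $\alpha/2$. The probability that any member of $\mathbb S_{j_1}$ passes is at most $C\ell^2\exp(-cBL/2)$, which tends to zero when $B$ is large. The level is therefore at most $\alpha$ for large $\ell$. $\square$
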